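\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LO}{\mathcal{L}_0}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Band}{\mathcal{B}}
\newcommand{\hrho}{\widehat{\rho}}
\newcommand{\ii}{\mathrm{i}}

\title{Safety Certificates for Switched Stationary Robustness Models:\\
A Quasianalytic Threshold Between Constant and Monte Carlo Test Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random testing needs on the order of $1/\epsilon$ tests to certify that the falsifying inputs of a black-box system have volume at most $\epsilon$. We ask when this cost can be avoided for a discontinuous system with no known smoothness constant. In our model the robustness function is evaluated exactly, and it switches among a bounded number of stationary random fields, called modes, with unknown means and covariances. The modes satisfy an anti-concentration condition that holds for every Gaussian field. Their regions are arbitrary unknown measurable sets, each null or of volume at least a known $\beta$. We give one test plan that issues a false certificate with probability at most $\delta$ on every such system. Suppose that the modes are sufficiently smooth and that their spectral tail $T$ satisfies $\int_1^\infty w^{-2}\ln(1/T(w))\,dw=\infty$. Then a number of tests that \emph{does not depend on $\epsilon$} yields a certificate whenever all modes are positive, up to probability $\delta$. The integral condition is sharp for Gaussian modes with a radially nonincreasing spectral density. If it fails and $\delta$ is small, every sound adaptive tester needs on the order of $1/\epsilon$ tests on a two-mode system, even if it knows the law of the modes.
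\end{abstract}

\section{Introduction and Motivation}

Search-based testing of a Cyber-Physical System looks for inputs that violate a requirement~\cite{kapinski}. With a quantitative semantics for the requirement~\cite{fainekos}, the system becomes a black-box robustness function $f$ on $S=[0,1]^d$. The falsifying inputs form the set $\LO=\{x\in S: f(x)\le 0\}$. Pedrielli et al.~\cite{partx} asked what may be concluded when a search ends without finding a point of $\LO$. Their Part-X algorithm treats $f$ as smooth on each of several unknown pieces of positive volume, fits local Gaussian processes, and estimates the volume $v(\LO)$. Its analysis assumes known hyperparameters and rests on a PAC bound of order $(\ln n)/n$ for $n$ tests.

Up to the logarithm, this is the rate of plain Monte Carlo. If $\lceil\epsilon^{-1}\ln(1/\delta)\rceil$ uniform tests all pass, then $v(\LO)\le\epsilon$ at confidence $1-\delta$, whatever $f$ is. For the values of $\epsilon$ that safety standards demand, such a budget is out of reach~\cite{butler}. One would like the surrogate model to remove the factor $1/\epsilon$. There are two obstacles. The smoothness of $f$ is unknown and has to be inferred from the tests themselves. In addition, $f$ jumps along an unknown set, so the tester cannot tell which of its observations belong to the same piece.

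In this paper we determine when these obstacles can be overcome. We model the robustness as
\begin{equation}\label{eq:model}
f(x)=f_{J(x)}(x),\qquad J:S\to\{1,\dots,m\},
\end{equation}
where the modes $f_1,\dots,f_m$ are stationary random fields with unknown covariances. The switching map $J$ is not observed. It is only required to be measurable, and it may depend on the modes. The model therefore includes minima and maxima of modes, and guards that compare one signal with another. In general $f$ is not continuous, not stationary and not Gaussian. The tester knows $m$, a lower bound $\beta$ on the volume of each region in use, and an anti-concentration constant that can be taken to be $1$ for all Gaussian modes.

The answer depends on the logarithmic integral of the spectral tail of the modes. This is the quantity in Beurling's criterion for a function to be determined by its values on any set of positive measure. When it diverges, and the modes have $2d$ mean-square derivatives, one finite budget serves all $\epsilon$. When it converges, and the modes are Gaussian with a radially nonincreasing spectral density, Monte Carlo is optimal up to a constant factor for each sufficiently small $\delta$. The Gaussian correlation used in Part-X lies on the first side of the threshold. All Mat\'ern correlations lie on the second side, as do some infinitely differentiable ones.

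\section{Literature Review}

Our results draw on two lines of work: guarantees for black-box testing (section~\ref{sec:lit1}), and the recovery of functions from mixed or partial data (section~\ref{sec:lit2}).

\subsection{Guarantees for black-box testing}\label{sec:lit1}

\paragraph{Model-free guarantees}
Conformal inference~\cite{fan} and importance sampling with PAC bounds~\cite{dietrich} give finite-sample statements without a model of $f$. No such method can avoid the factor $1/\epsilon$, because a failure set of volume $\epsilon$ can be planted at random. This is also true of adaptive methods; see~\cite{anthony} for a recent treatment. The planting argument is one ingredient of our lower bound.

\paragraph{Guarantees from known regularity}
Certified Lipschitz optimization~\cite{bachoc,zhao} needs a Lipschitz constant. Gaussian process level set estimation~\cite{gotovos,shekhar} and uniform error bounds~\cite{lederer} are usually analyzed with a known kernel. Capone et al.~\cite{capone} allow unknown hyperparameters within a given family, under a known hyperprior. These results concern a single continuous function. Piecewise and treed Gaussian processes~\cite{kim,gramacy} do model jumps, but their inference is relative to a prior over simple partitions and over parametric kernels.

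\subsection{Recovery from mixed data and quasianalyticity}\label{sec:lit2}

\paragraph{Mixed data}
Ar et al.~\cite{ar} reconstruct several polynomials from a black box that answers each query with an arbitrary one of them. This is the algebraic analogue of~\eqref{eq:model}. Arora and Khot~\cite{arora} fit real polynomials to noisy data with outliers. We borrow the idea of returning every candidate that explains a fixed share of the data. From low-degree testing~\cite{rubinfeld} we borrow the use of random lines. In those works the degree is part of the problem statement. Here the modes may be arbitrarily rough, and their smoothness has to be established by the tests.

\paragraph{Quasianalyticity}
The uniqueness theorem behind our upper bound is due to Beurling~\cite{beurling}. Lemma~\ref{lem:spread} is a quantitative form of it. Its method, which passes smallness from one polynomial approximant to the next, follows Borichev, Nazarov and Sodin~\cite{bns}. Our lower bound uses Ingham's compactly supported functions~\cite{ingham}. In Bayesian optimization, the related contrast between Mat\'ern and Gaussian kernels is known through the no-empty-ball property~\cite{vazquez,yarotsky}.

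\subsection{Contributions}

\begin{enumerate}
\item We show that the roughness of every mode of volume at least $\beta$ can be bounded from unlabeled tests of one realization (Lemmas~\ref{lem:fit} and~\ref{lem:cal}). Only second-order stationarity and anti-concentration are used.
\item We obtain a classification of the input space whose misclassified volume is at most $\epsilon$ with probability $1-\delta$. This holds for every covariance and every switching map whose regions are null or have volume at least $\beta$ (Theorem~\ref{thm:sound}).
\item For smooth modes with a divergent logarithmic integral, the same tests locate the modes to any prescribed accuracy, with a budget that does not depend on $\epsilon$ (Theorem~\ref{thm:acc}).
\item We prove a lower bound of order $1/\epsilon$ for adaptive testers that know the law of the modes (Theorem~\ref{thm:lower}). For smooth Gaussian modes with a radially nonincreasing spectral density, the two bounds form an exact dichotomy (Corollary~\ref{cor:dich}).
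\end{enumerate}

\section{Mode-X: a test plan for switched robustness functions}

The plan has two phases. The first bounds the roughness of all modes at once, at many scales. The second keeps every function that respects those bounds and explains a fixed share of a uniform sample.

\subsection{Modeling the Robustness as a Switched Random Field}

Write $|\omega|=\max_i|\omega_i|$. Let $\mu_j$ be the spectral measure of $f_j$, and let $\mu=\sum_j\mu_j$. The region of mode $j$ is $R_j=J^{-1}(j)$. We call the mode \emph{visible} if $v(R_j)\ge\beta$. For a spectral measure $\nu$, an integer $r\ge1$ and $w\ge r$, define the roughness
\[
\rho_\nu(r,w)=\Big(\int\min\{1,|\omega|/w\}^{2r}\,d\nu(\omega)\Big)^{1/2}.
\]
Its counterpart for a single function is an approximation error. For a subset $X$ of a line, let $e_r(g;X)$ be the distance, in the supremum norm on $X$, from $g$ to the polynomials of degree less than $r$. Let $E_{r,w}(g)$ be the supremum of $e_r(g;X)$ over all axis-parallel segments $X\subseteq S$ of length at most $r/w$. This is a seminorm.

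\subsection{Calibration and classification}

Algorithm~\ref{alg:cal} measures how well $m$ polynomials can explain the tests on a random segment. The idea is that a rough mode rarely looks like a polynomial on \emph{any} subset of $2r$ nodes, so no switching map can make it appear smooth. Algorithm~\ref{alg:main} is the complete plan. In the algorithms, $\kappa$ is the constant of Assumption~\ref{ass:anti}, $C_0$ is the absolute constant of Lemma~\ref{lem:fit}, and $C_1$ is a sufficiently large absolute constant.

\begin{algorithm}[H]
\caption{Upper bound on the roughness of the visible modes (\texttt{Calibrate})}\label{alg:cal}
\begin{algorithmic}
\STATE \textbf{Input:} $r$ and $w$, with $w/r$ a positive integer; $\alpha\in(0,1/2]$.
\STATE Set $L=\lceil(4/\beta)\ln(m/\alpha)\rceil$, $M=\lceil4mr/\beta\rceil$ and $u=\big(\alpha\big/\big[mL\binom{M}{2r}\kappa C_0^r\big]\big)^4$.
\FOR{each axis $i=1,\dots,d$, and $L$ independent repetitions}
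\STATE Draw $x$ uniformly in $S$. Cut the chord of $S$ through $x$ along axis $i$ into $w/r$ equal segments.
\STATE Test $M$ independent uniform nodes on the segment that contains $x$.
\STATE Record the minimum of $\max_k e_r(f;X_k)$ over all splits of the nodes into groups $X_1,\dots,X_m$.
\ENDFOR
\STATE \textbf{Output:} $\hrho=\sqrt d\,\widehat e/u$, where $\widehat e$ is the largest recorded value.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Mode-X}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} a budget parameter $W$, which is a power of two; $\epsilon,\delta\in(0,1/2]$.
\STATE Set $\alpha_*=\delta/20$, $\alpha_w=\alpha_*(1+\log_2w)^{-3}$ and $n=\lceil C_1d\,(m/\beta)^2W^d\ln(2W/\delta)\rceil$.
\STATE Set $z=\sqrt{mn/(\epsilon\alpha_*)}$ and $w_*=2d\lceil ze^W\rceil$.
\STATE \textbf{Step 1:} Let $\hrho_*=\texttt{Calibrate}(2d,w_*,\alpha_*)$. Set $\Lambda=w_*^{2d}\hrho_*$ and $\tau=z\hrho_*$.
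\STATE \textbf{Step 2:} For all powers of two $1\le r\le w\le W$ (the \emph{grid pairs}), let $\hrho=\texttt{Calibrate}(r,w,\alpha_w)$ and
\[
b(r,w)=(m/\alpha_w)(d+1)2^de^r\sqrt{\hrho\,(\hrho+\Lambda)}.
\]
\STATE \textbf{Step 3:} Test independent uniform points $x_1,\dots,x_n\in S$.
\STATE \textbf{Step 4:} Let $\V$ be the set of continuous $g$ on $S$ such that $E_{r,w}(g)\le b(r,w)$ for all grid pairs, and $|g(x_l)-f(x_l)|\le\tau$ for at least $\beta n/2$ indices $l$.
\STATE \textbf{Output:} the sets $\Band(x)=\{g(x)+y:g\in\V,\ |y|\le\tau\}$, and the regions
\[
\Theta^+=\{x:\Band(x)\subseteq(0,\infty)\},\qquad\Theta^-=\{x:\Band(x)\subseteq(-\infty,0]\}.
\]
Issue a \emph{certificate} if $\Theta^+=S$.
\end{algorithmic}
\end{algorithm}

From now on, $A$ denotes constants that depend only on $d,m,\beta,\kappa$ and may change from line to line. A call of \texttt{Calibrate} makes $dLM$ tests, and the sum of $r$ over the grid pairs is at most $4W$. The total number of tests is therefore
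\begin{equation}\label{eq:count}
N\le A\,W^d\ln(2W/\delta).
\end{equation}

\begin{remark}[The role of $\epsilon$]
The tolerance $\epsilon$ does not appear in~\eqref{eq:count}. Its only effect on the tests is to shorten the segments used in Step 1. A smaller $\epsilon$ is thus paid for in numerical precision.
\end{remark}

\section{Mode-X Theoretical Analysis}

We first show that calibration is valid and not too conservative (Lemmas~\ref{lem:fit} and~\ref{lem:cal}). We then convert roughness bounds into bounds on sample paths (Lemma~\ref{lem:path}), and show how those bounds propagate agreement from a subset to all of $S$ (Lemma~\ref{lem:spread}). Theorems~\ref{thm:sound} and~\ref{thm:acc} follow, and Theorem~\ref{thm:lower} gives the converse.

\subsection{Assumptions and Notation}

\begin{assumption}\label{ass:switch}
The function $f$ has the form~\eqref{eq:model}. The modes and $J$ are jointly measurable, may depend on one another in any way, and are independent of the tester's random numbers. A test at $x$ returns the exact value $f(x)$ and nothing else.
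\end{assumption}

\begin{assumption}\label{ass:stat}
Each $f_j$ is a real random field on $\R^d$ with constant mean and with covariance $\int e^{\ii\omega\cdot(x-y)}d\mu_j(\omega)$, for a finite symmetric measure $\mu_j$.
\end{assumption}

\begin{assumption}\label{ass:anti}
There is a known $\kappa\ge1$ with the following property. If $Y=\sum_kc_kf_j(y_k)$ is a finite sum with $\sum_kc_k=0$ and standard deviation $s>0$, then $P(|Y|\le us)\le\kappa u$ for all $u>0$.
\end{assumption}

These assumptions are in force throughout. Assumption~\ref{ass:anti} holds with $\kappa=1$ for every Gaussian field. It holds with $\kappa=2$ for every field with log-concave finite-dimensional laws, since a log-concave density of variance one is bounded by one~\cite{lovasz}.

\begin{definition}[Soundness]
A tester is $(\epsilon,\delta)$-sound for a class of systems if, for each system in the class, the probability that it issues a certificate while $v(\LO)>\epsilon$ is at most $\delta$. Probabilities refer to both the system and the tester.
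\end{definition}

\begin{definition}[Spectral tail and logarithmic integral]
With the convention $\ln(1/0)=\infty$, let
\[
T(w)=\mu\{|\omega|>w\}^{1/2},\qquad I(\mu)=\int_1^\infty\frac{\ln(1/T(w))}{w^2}\,dw.
\]
\end{definition}

We use the spectral representation of a stationary field, and the fact that the part of the field with frequencies in a bounded set has a version with smooth paths. We also use four classical results. Below, $|G|$ is the Lebesgue measure of a subset $G$ of the line.

\begin{itemize}
\item[(F1)] \emph{Remez's inequality}~\cite{borwein}. Let $p$ have degree less than $r$, and let $G$ be a subset of an interval $X$ with $|G|\ge\theta|X|$. Then $\sup_X|p|\le(4/\theta)^r\sup_G|p|$.
\item[(F2)] \emph{The Tur\'an--Nazarov inequality}~\cite{nazarov}. There is an absolute $C_2\ge1$ such that every $F(t)=\sum_{k=0}^rc_ke^{\ii\lambda_kt}$ with real $\lambda_k$, and every $G\subseteq[0,1]$ of positive measure, satisfy $\sup_{[0,1]}|F|\le(C_2/|G|)^r\sup_G|F|$.
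\item[(F3)] \emph{The Vapnik--Chervonenkis inequality}~\cite{vershynin}. Fix $y\ge0$ and a $D$-dimensional space of measurable functions $Q$ on $S$. With probability at least $1-\alpha$, the frequency of every set $\{|Q|\le y\}$ among $n$ independent uniform points is within $C_3\sqrt{(D+\ln(1/\alpha))/n}$ of its volume, where $C_3$ is absolute.
\item[(F4)] \emph{The Cameron--Martin theorem}~\cite{bogachev}. Let $Y$ be stationary Gaussian with spectral measure $\nu$, and let $\psi(x)=\int e^{\ii\omega\cdot x}a(\omega)\,d\nu$ be real, with $a\in L^2(\nu)$. Then the law of $Y-\psi$ has a square-integrable density with respect to the law of $Y$.
\end{itemize}

\subsection{Main Results}

\begin{lemma}[A rough process rarely fits a polynomial]\label{lem:fit}
Let $Y$ be a process on $\R$ that satisfies Assumptions~\ref{ass:stat} and~\ref{ass:anti}, with spectral measure $\nu$. Put $a(\lambda)=\min\{1,|\lambda|/r\}^r$, and suppose that $\rho^2=\int a^2d\nu>0$. Let $t_1,\dots,t_{2r}$ be independent, uniform on $[0,1]$, and independent of $Y$. Then, for an absolute constant $C_0\ge1$ and all $u\in(0,1)$,
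\[
P\big(e_r(Y;\{t_1,\dots,t_{2r}\})\le u\rho\big)\le\kappa\,C_0^r\,u^{1/4}.
\]
\end{lemma}

\begin{proof}
Let $F(t)=e^{\ii\lambda t}-p(t)$, where $p$ is a complex polynomial of degree less than $r$. The $r$-th finite difference of $F$ at $0$, with step $s=\min\{1/r,1/|\lambda|\}$, has modulus $|e^{\ii\lambda s}-1|^r\ge(2|\lambda|s/3)^r$. It is also at most $2^r\sup_{[0,1]}|F|$. Hence $\sup_{[0,1]}|F|\ge3^{-r}a(\lambda)$.

Replacing $t$ in $p$ by $(e^{\ii\eta t}-1)/(\ii\eta)$ and letting $\eta\to0$ shows that $F$ is a uniform limit of sums of $r+1$ exponentials. So (F2) applies to $F$. With $\theta=u^{1/(4r)}$ and $c=(\theta/3C_2)^r$, it gives
\begin{equation}\label{eq:sublevel}
\big|\{t\in[0,1]:|F(t)|<c\,a(\lambda)\}\big|\le\theta.
\end{equation}

Condition on $t_1,\dots,t_r$, and let $L_1,\dots,L_r$ be the Lagrange basis for these nodes. The interpolation residual $Z(t)=Y(t)-\sum_kL_k(t)Y(t_k)$ has coefficients that sum to zero. Its variance is $\int|F_\lambda(t)|^2d\nu(\lambda)$, where $F_\lambda(t)=e^{\ii\lambda t}-\sum_kL_k(t)e^{\ii\lambda t_k}$ satisfies~\eqref{eq:sublevel}. Integrate~\eqref{eq:sublevel} against the probability measure $a^2d\nu/\rho^2$ and apply Markov's inequality. For every $t$ outside an exceptional set of measure at most $2\theta$, the set of $\lambda$ with $|F_\lambda(t)|\ge c\,a(\lambda)$ then has probability at least $1/2$. For these $t$, the standard deviation of $Z(t)$ is at least $c\rho/2$.

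The nodes $t_{r+1},\dots,t_{2r}$ are all exceptional with probability at most $(2\theta)^r=2^ru^{1/4}$. Otherwise, let $t$ be the first that is not.

On $[0,1]$ we have $|L_k|\le D_k:=\prod_{l\le r,\,l\ne k}|t_k-t_l|^{-1}$. Since $\int_0^1|t-t'|^{-1/2}dt'<3$, we have $\E D_k^{1/2}\le3^r$. Thus $\max_kD_k\le u^{-1/2}$, except with probability $r3^ru^{1/4}$.

Suppose that neither exception occurs and that a polynomial of degree less than $r$ is within $u\rho$ of $Y$ at all the nodes. Interpolation reproduces this polynomial, so
\[
|Z(t)|\le u\rho\,(1+ru^{-1/2})\le2ru^{1/2}\rho.
\]
Given the nodes, Assumption~\ref{ass:anti} bounds the probability of this inequality by $4\kappa ru^{1/2}/c=4\kappa r(3C_2)^ru^{1/4}$. Adding the three probabilities proves the lemma.
\end{proof}

\begin{lemma}[Calibration]\label{lem:cal}
Let $\hrho=\texttt{Calibrate}(r,w,\alpha)$.
\begin{itemize}
\item[(a)] With probability at least $1-2\alpha$, every visible mode satisfies $\rho_{\mu_j}(r,w)\le\hrho$.
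\item[(b)] With probability at least $1-\alpha$, we have $\hrho\le A^r\alpha^{-5}\rho_\mu(r,w)$.
\end{itemize}
\end{lemma}

\begin{proof}
Parametrize a segment along axis $i$ by $[0,1]$. The restriction of $f_j$ to its line is stationary, with frequency $\lambda=r\omega_i/w$. For this restriction, the quantity $\rho^2$ of Lemma~\ref{lem:fit} is $\rho_{j,i}^2=\int\min\{1,|\omega_i|/w\}^{2r}d\mu_j$. Clearly $\rho_{j,i}^2\le\rho_{\mu_j}(r,w)^2\le\sum_{i'}\rho_{j,i'}^2$.

(a) Fix $j$ with $\rho_{\mu_j}(r,w)>0$, and an axis $i$ with $\rho_{j,i}\ge\rho_{\mu_j}(r,w)/\sqrt d$. Apply Lemma~\ref{lem:fit} to every set $X$ of $2r$ nodes on each of the $L$ segments along this axis. By the choice of $u$, except with probability $\alpha/m$,
\begin{equation}\label{eq:allsubsets}
e_r(f_j;X)>u\rho_{j,i}\quad\text{for all these sets }X.
\end{equation}
This event does not involve $J$.

Now condition on the system, and suppose that $v(R_j)\ge\beta$. The expected share of a segment that lies in $R_j$ is $v(R_j)$. So the share is at least $\beta/2$ with probability at least $\beta/2$. In that case the number of nodes in $R_j$ is binomial with mean at least the integer $2mr$, and it is at least $2mr$ with probability at least $1/2$. Hence some segment along axis $i$ has at least $2mr$ nodes in $R_j$, except with probability $(1-\beta/4)^L\le\alpha/m$.

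In the optimal split on that segment, one group contains a set $X$ of $2r$ nodes of $R_j$. On $X$ we have $f=f_j$. By~\eqref{eq:allsubsets}, $\widehat e\ge e_r(f_j;X)>u\rho_{j,i}$, and therefore $\hrho\ge\rho_{\mu_j}(r,w)$. A union bound over $j$ gives (a).

(b) In the spectral representation of $f_j$ on a segment, discard the frequencies $|\lambda|>r$, and replace each remaining $e^{\ii\lambda t}$ by its Taylor polynomial of degree $r-1$. Since $|\lambda|^r/r!\le(e|\lambda|/r)^r$, this gives a random polynomial whose mean square error is at most $e^{2r}\rho_{\mu_j}(r,w)^2$ at every point. Splitting the nodes according to $J$ shows that $\widehat e^{\,2}$ is at most the sum of the squared errors over all nodes and all modes. So, with probability at least $1-\alpha$,
\[
\widehat e\le e^r(dLM/\alpha)^{1/2}\rho_\mu(r,w).
\]
Finally, $M\le\binom M{2r}\le(eM/2r)^{2r}\le A^r$ and $L\le A\alpha^{-1/9}$. Substituting these bounds in $\hrho=\sqrt d\,\widehat e/u$ gives (b).
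\end{proof}

\begin{lemma}[From spectra to sample paths]\label{lem:path}
Let $g$ satisfy Assumption~\ref{ass:stat}, with continuous paths and spectral measure $\nu$. If $\rho_\nu(r,w)\le\rho$ and $\int|\omega|^{4d}d\nu\le\Lambda_0^2$, then
\[
\E\,E_{r,w}(g)\le(d+1)2^de^r\sqrt{\rho(\rho+\Lambda_0)}.
\]
\end{lemma}

\begin{proof}
Let $Y$ be a centered stationary field with continuous paths and spectral measure $\nu'$. We claim that
\begin{equation}\label{eq:sup}
\E\sup_S|Y|\le2^d\Big(\int\max\{1,|\omega|\}^{2d}\,d\nu'\Big)^{1/2}.
\end{equation}
If $\nu'$ has bounded support, apply the inequality $\sup_{[0,1]}|y|\le\int_0^1(|y|+|y'|)$ in each coordinate. This bounds $\sup_S|Y|$ by the sum of the integrals of the absolute values of $2^d$ mixed derivatives, each of order at most $d$. Taking expectations gives~\eqref{eq:sup}. In general, truncations of the spectrum converge in mean square at each point. So~\eqref{eq:sup} holds for the maximum over any finite subset of $S$, and by continuity over $S$.

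Write $g=\E g+g'+g''$, where $g'$ carries the frequencies $|\omega|\le w$. Taylor's theorem and the bound $r^r/r!\le e^r$ give
\[
E_{r,w}(g)\le e^r\sum_{i=1}^d\sup_S|w^{-r}\partial_i^rg'|+\sup_S|g''|.
\]
Each of these $d+1$ fields has spectral measure at most $a^2d\nu$, where $a=\min\{1,|\omega|/w\}^r\le1$. By the Cauchy--Schwarz inequality,
\[
\int\max\{1,|\omega|\}^{2d}a^2d\nu\le\rho^2+\int|\omega|^{2d}a\,d\nu\le\rho^2+\Lambda_0\rho.
\]
The lemma follows from~\eqref{eq:sup}.
\end{proof}

\begin{lemma}[Propagation of smallness]\label{lem:spread}
Let $h$ be continuous on $S$, and let $\theta\in(0,1/2]$. For $k_0<k\le K$, let $r_k$ and $1/\ell_k$ be positive integers. Let $\eta_{k_0},\dots,\eta_K>0$ satisfy $3(4/\theta)^{r_k}\eta_k\le\eta_{k-1}$. Suppose that
\begin{itemize}
\item[(i)] $e_{r_k}(h;X)\le\eta_k$ for each $k$ and every axis-parallel segment $X\subseteq S$ of length at most $\ell_k$;
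\item[(ii)] $\sum_{k_0<k\le K}\ell_k\ge3d$;
\item[(iii)] $|h|\le\eta_K$ on a set $G_0$ of volume greater than $d\theta$.
\end{itemize}
Then $|h|\le\eta_{k_0}$ on $S$.
\end{lemma}

\begin{proof}
Let $X$ be an axis-parallel segment of length at most $\ell_k$. Applying (F1) to the polynomial from (i) gives the following step:
\begin{equation}\label{eq:step}
\text{if $|h|\le\eta_k$ on a share at least $\theta$ of $X$, then }|h|\le2\eta_k(4/\theta)^{r_k}+\eta_k\le\eta_{k-1}\text{ on }X.
\end{equation}

Consider an axis-parallel chord of $S$, and a block of indices $k'<k\le k''$ with $\sum\ell_k\ge2$. Suppose that $|h|\le\eta_{k''}$ on a subset of the chord of measure at least $\theta$. We show that $|h|\le\eta_{k'}$ on the whole chord. Let $s_k$ be the length of a longest interval of the chord on which $|h|\le\eta_k$. It is enough to prove that $s_{k-1}\ge\min\{1,s_k+\ell_k/2\}$ for each $k$ in the block.

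If $s_k<\ell_k/2$, cut the chord into intervals of length $\ell_k$. Since $\eta_{k''}\le\eta_k$, step~\eqref{eq:step} applies to one of them. Hence $s_{k-1}\ge\ell_k\ge s_k+\ell_k/2$. If $s_k\ge\ell_k/2$, take the two intervals of length $\ell_k$ centered at the ends of the longest interval, and intersect them with the chord. At least half of each lies in the longest interval, so~\eqref{eq:step} applies to both. This again gives the required bound.

Since $\ell_k\le1$, condition (ii) allows us to cut the indices into $d$ consecutive blocks, each with $\sum\ell_k\ge2$. We use the highest block along axis $1$, the next along axis $2$, and so on. Let $G_i$ be the union of the chords along axis $i$ that meet $G_{i-1}$ in measure at least $\theta$. By induction, $|h|\le\eta_{k'}$ on $G_i$, where $k'<k\le k''$ is the $i$-th block. Moreover, $v(G_i)\ge v(G_{i-1})-\theta$, and membership in $G_i$ does not depend on the first $i$ coordinates. Thus $G_d$ is nonempty and therefore equals $S$.
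\end{proof}

We can now prove the guarantee. It requires no smoothness or continuity of the modes, and it holds for every budget.

\begin{theorem}[Soundness]\label{thm:sound}
With probability at least $1-\delta$, there is a set of volume at most $\epsilon$ outside which $f_j(x)\in\Band(x)$ for every visible mode $j$. On this event, if every region is null or has volume at least $\beta$, then
\[
v(\Theta^+\cap\LO)+v(\Theta^-\setminus\LO)\le\epsilon.
\]
In particular, Mode-X is $(\epsilon,\delta)$-sound for the systems whose regions have this property.
\end{theorem}

\begin{proof}
Let $g_j$ be the mean of $f_j$ plus its part with frequencies $|\omega|\le w_*$. Put $s_j=\rho_{\mu_j}(2d,w_*)$. Then $f_j-g_j$ is centered with standard deviation at most $s_j$. The field $g_j$ has smooth paths, and Lemma~\ref{lem:path} applies to it with $\rho=\rho_{\mu_j}(r,w)$ and $\Lambda_0=w_*^{2d}s_j$.

There are $1+\log_2w$ grid pairs with a given $w$, so the sum of $\alpha_w$ over all grid pairs is at most $2\alpha_*$. Consider the following events.
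\begin{enumerate}
\item The conclusion of Lemma~\ref{lem:cal}(a) holds in every call. This fails with probability at most $6\alpha_*$.
\item For all $j$ and all grid pairs, $E_{r,w}(g_j)$ is at most $m/\alpha_w$ times the bound of Lemma~\ref{lem:path}. By Markov's inequality, this fails with probability at most $2\alpha_*$.
\item For all $j$ and $l$, $|f_j(x_l)-g_j(x_l)|\le zs_j$. By Chebyshev's inequality, this fails with probability at most $mn/z^2\le\alpha_*$.
\item The set of $x$ with $|f_j(x)-g_j(x)|>zs_j$ for some $j$ has volume at most $\epsilon$. Its expected volume is at most $m/z^2$, so this fails with probability at most $\alpha_*$.
\item The region of each visible mode contains at least $\beta n/2$ of the points $x_l$. Given the system, Chernoff's bound shows that this fails with probability at most $me^{-\beta n/8}\le\alpha_*$.
\end{enumerate}
All five hold with probability at least $1-11\alpha_*\ge1-\delta$. Let $j$ be visible. The first event gives $zs_j\le\tau$ and $w_*^{2d}s_j\le\Lambda$. Together with the second, it gives $E_{r,w}(g_j)\le b(r,w)$. The third and fifth then show that $g_j\in\V$. Hence $f_j(x)\in\Band(x)$ outside the set in the fourth event. Finally, a point with $f(x)\in\Band(x)$ cannot be misclassified.
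\end{proof}

The next result shows when the sets $\Band(x)$ are informative. We call the modes \emph{smooth} if they have continuous paths and, for some $\sigma>0$,
\[
\int\max\{1,|\omega|\}^{4d}\,d\mu\le\sigma^2.
\]
The latter condition says that they have $2d$ mean-square derivatives. For smooth modes and $k\ge0$, let $w_k$ be the least power of two $w\ge2^k$ with $T(w)\le\sigma e^{-2^k}$. Neither $\sigma$ nor $w_k$ is known to the tester.

\begin{theorem}[Accuracy]\label{thm:acc}
There is $A_0=A_0(d,m,\beta,\kappa)$ with the following property. Let the modes be smooth, let $0<\gamma\le\sigma$, and suppose that integers $k_0<K$ satisfy
\begin{equation}\label{eq:budget}
2^{k_0}\ge A_0\ln\frac{\sigma}{\gamma\delta},\qquad\sum_{k_0<k\le K}\frac{2^k}{w_k}\ge A_0,\qquad W\ge A_0w_K.
\end{equation}
Then, for every $\epsilon$, the following holds with probability at least $1-\delta/2$: for all $x\in S$, each element of $\Band(x)$ is within $\gamma$ of one of $f_1(x),\dots,f_m(x)$. If $I(\mu)=\infty$, then for all $\gamma$ and $\delta$ condition~\eqref{eq:budget} can be met for every sufficiently large $W$.
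\end{theorem}

\begin{proof}
The algorithm commutes with multiplication of $f$ by a positive constant, so we may take $\sigma=1$. We show that every $g\in\V$ is uniformly close to a mode.

\emph{Step 1: regularity of $g-f_j$.} Apply Lemma~\ref{lem:cal}(b) in every call. Apply Lemma~\ref{lem:path} and Markov's inequality, at level $\alpha_w/m$, to every $f_j$ and every grid pair. The total failure probability is at most $5\alpha_*$. Since $w_*^{2d}\rho_\mu(2d,w_*)\le1$, we obtain $\Lambda\le A\alpha_*^{-5}$. We also have $\rho_\mu\le1$, $\alpha_w\le\alpha_*$ and $\tau\le\Lambda e^{-W}$. Hence there is $B=B(d,m,\beta,\kappa)\ge1$ such that, for all $g\in\V$, all $j$ and all grid pairs,
\begin{equation}\label{eq:reg}
E_{r,w}(g-f_j)\le B^r\alpha_w^{-6}\sqrt{\rho_\mu(r,w)},\qquad\tau\le B\alpha_*^{-5}e^{-W}.
\end{equation}

\emph{Step 2: choice of scales.} Put $\theta=\beta/(5md)$. Choose a positive integer $a$ such that
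\begin{equation}\label{eq:a}
\max\{12dr^dB^r,\ 3(4/\theta)^r\}\le\exp(2^ar/8)\qquad\text{for all }r\ge1.
\end{equation}
Let $D=2^{a+1}$. For $k_0<k\le K$, set
\[
r_k=2^{k-a},\qquad w_k'=2^Dw_k,\qquad\ell_k=r_k/w_k',
\]
and let $\eta_k=e^{-2^k/4}$ for $k_0\le k\le K$. If $A_0$ is large, then $k_0\ge a$, each $(r_k,w_k')$ is a grid pair, and $\sum\ell_k\ge3d$. By~\eqref{eq:a}, $3(4/\theta)^{r_k}\eta_k\le e^{2^k/8}\eta_k=\eta_{k-1}$.

Splitting the spectrum at $w_k$ gives
\[
\rho_\mu(r_k,w_k')^2\le2^{-2Dr_k}+T(w_k)^2\le2e^{-2^{k+1}}.
\]
Since $T(w)\le1/w$ for $w\ge1$, we have $w_k\le2e^{2^k}$. If $A_0$ is large, it follows that $1+\log_2w_k'\le4\cdot2^k$, and that
\[
\alpha_*^{-6}\le\alpha_{w_k'}^{-6}\le(1280\cdot8^k/\delta)^6\le e^{2^k/8}.
\]
Insert these bounds in~\eqref{eq:reg}, and use~\eqref{eq:a} and $W\ge2^K$. The result is
\begin{equation}\label{eq:small}
6dr_k^d\,E_{r_k,w_k'}(g-f_j)\le e^{2^k/8}\,e^{2^k/8}\,e^{-2^k/2}=\eta_k,\qquad\tau\le\eta_K/3.
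\end{equation}

\emph{Step 3: from the sample to a set of positive volume.} Let $g\in\V$. By the pigeonhole principle, there is a $j$ such that $h=g-f_j$ satisfies $|h(x_l)|\le\tau$ for at least $\beta n/(2m)$ indices $l$.

Let $\Pi_i$ be piecewise polynomial interpolation in coordinate $i$, at $r_K$ Chebyshev nodes on each of the $1/\ell_K$ equal subintervals of $[0,1]$. Its norm for the supremum norm is at most $1+(2/\pi)\ln r_K\le r_K$. Therefore $\sup|h-\Pi_ih|\le2r_KE_{r_K,w_K'}(h)$. By telescoping and~\eqref{eq:small}, the function $Q=\Pi_1\cdots\Pi_dh$ satisfies
\[
\sup_S|h-Q|\le2dr_K^d\,E_{r_K,w_K'}(h)\le\eta_K/3.
\]
So the set $G_0=\{|Q|\le2\eta_K/3\}$ contains at least $\beta n/(2m)$ sample points.

The function $Q$ belongs to a fixed, nonrandom space of dimension $(w_K')^d\le W^d$. By (F3) and the choice of $n$, except with probability $\alpha_*$, the frequencies of all sets of this form are within $\beta/(4m)$ of their volumes. Thus $v(G_0)\ge\beta/(4m)>d\theta$, and $|h|\le\eta_K$ on $G_0$.

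\emph{Step 4: propagation.} Lemma~\ref{lem:spread} now gives $|g-f_j|\le\eta_{k_0}$ on $S$. For large $A_0$ we have $\eta_{k_0}+\tau\le2\eta_{k_0}\le\gamma$. The total failure probability is at most $6\alpha_*\le\delta/2$. This proves the first statement.

For the last statement, it suffices to show that $\sum_k2^k/w_k<\infty$ implies $I(\mu)<\infty$. Let $\phi=\ln(1/T)$. If the series converges, then $w_k>2^k$ for all $k$ from some $k_1$ on. For these $k$, the minimality of $w_k$ gives $\phi(w)<2^k$ whenever $w\le w_k/2$. Hence
\[
\phi(w)\le2^{k_1}+\sum_{k\ge k_1}2^k\,\mathbf 1\{w>w_k/2\},
\]
and $I(\mu)\le2^{k_1}+\sum_{k\ge k_1}2^{k+1}/w_k<\infty$.
\end{proof}

\begin{corollary}[One budget for all tolerances]\label{cor:const}
Let the modes be smooth, with $I(\mu)=\infty$. For each $\delta$ there is a $W_0$ such that, for every $W\ge W_0$, every $\epsilon$ and every switching map,
\[
P(\text{all modes are positive on $S$, and no certificate is issued})\le\delta.
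\]
\end{corollary}

\begin{proof}
Choose $\gamma\in(0,\sigma]$ with $P(0<\min_{j}\min_Sf_j\le\gamma)\le\delta/2$, and apply Theorem~\ref{thm:acc}. On its event, if the minimum exceeds $\gamma$, then $\Theta^+=S$.
\end{proof}

We turn to the converse. It applies to testers that are adaptive, randomized and designed for the true law of the modes.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $f_1$ be a stationary Gaussian field with continuous paths and any mean. Suppose that its spectral measure dominates $p(|\omega|)\,d\omega$, where $p$ is positive and nonincreasing and $\int_1^\infty w^{-2}\ln(1/p(w))\,dw<\infty$. Let $f_2$ be any mode independent of $f_1$. Let the \emph{reference system} equal $f_2$ on $U=\{x\in S:x_1<1/2\}$ and $f_1$ elsewhere.

For every $\zeta>0$ there is a $c>0$ such that the following holds for all $\epsilon,\delta\le c$. Suppose that a tester makes at most $c/\epsilon$ tests. Suppose also that it is $(\epsilon,\delta)$-sound for these two modes under every nonrandom switching map whose two regions have volume at least $1/4$. Then it certifies the reference system with probability at most $\zeta$.
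\end{theorem}

\begin{proof}
We first construct a bump inside $U$, following Ingham~\cite{ingham}. The function
\[
\phi(w)=\max\{0,\ln(1/p(w))\}+(d+1)\ln(1+w)
\]
is nondecreasing and unbounded. The numbers $u_k=\inf\{w\ge1:\phi(w)\ge k\}$, $k\ge1$, satisfy
\[
\sum_k\frac1{u_k}=\int_1^\infty\frac{\#\{k:u_k<w\}}{w^2}\,dw\le\int_1^\infty\frac{\phi(w)}{w^2}\,dw<\infty.
\]
Choose $k_1$ with $\sum_{k>k_1}e/u_k\le1/8$. Consider the sum, over $k>k_1$, of independent uniform variables on $[-e/u_k,e/u_k]$. Its characteristic function is a product of factors of modulus at most one. For $|\lambda|\ge1$, each factor with $k_1<k\le\phi(|\lambda|)$ has modulus at most $1/e$. So the product is $O(e^{-\phi(|\lambda|)})$, and the sum has a continuous density supported in $[-1/8,1/8]$.

Let $\psi\ge0$ be the $d$-fold tensor product of this density, centered at the center of $U$. It vanishes outside $U$, and its Fourier transform satisfies $|\widehat\psi(\omega)|=O(e^{-\phi(|\omega|)})$. Hence $\int|\widehat\psi(\omega)|^2/p(|\omega|)\,d\omega<\infty$, and (F4) applies to every real multiple of $\psi$.

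Choose $H>0$ with $P(\max_Sf_1\ge H)\le\zeta/2$. Multiply $\psi$ by a constant so that $\psi\ge H$ on a cube $U_0\subset U$ of volume at most $1/4$. Let $C$ be the $L^2$ norm of the density in (F4). None of these objects depends on $\epsilon$, $\delta$ or the tester.

Let $N\le c/\epsilon$ bound the number of tests. Let $q(f_1,f_2)$ be the probability, given the modes, that the tester certifies the reference system. Cut $U_0$ into $M=\lfloor v(U_0)/(2\epsilon)\rfloor$ disjoint slabs of equal volume. For small $c$ we have $M\ge v(U_0)/(4\epsilon)$. Assigning any one slab to mode $1$ gives a switching map for which the tester is sound. If this slab is chosen uniformly, the run on the reference system meets it with probability at most $N/M$. When it does not, the two runs coincide. On the event $\mathcal D=\{f_1<0\text{ on }U_0\}$, the modified system has $v(\LO)\ge2\epsilon$. Soundness therefore gives
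\begin{equation}\label{eq:slab}
\E[q\,\mathbf 1_{\mathcal D}]\le\delta+N/M\le c+4c/v(U_0).
\end{equation}

Replacing $f_1$ by $f_1-\psi$ does not change the reference system, so it does not change $q$. If $\max_Sf_1<H$, then $f_1-\psi<0$ on $U_0$. By (F4), the independence of the modes and the Cauchy--Schwarz inequality,
\[
\E q\le\frac\zeta2+\E\big[(q\mathbf 1_{\mathcal D})(f_1-\psi,f_2)\big]\le\frac\zeta2+C\sqrt{c+4c/v(U_0)}.
\]
This is at most $\zeta$ when $c$ is small.
\end{proof}

\begin{corollary}[Dichotomy]\label{cor:dich}
Let $m\ge2$ and $\beta\le1/4$. Let the modes be smooth, independent, identically distributed Gaussian fields, with a spectral density $s(\|\omega\|_2)$ in which $s$ is nonincreasing.
\begin{itemize}
\item[(a)] If $I(\mu)=\infty$, then for each $\delta$ Mode-X attains the conclusion of Corollary~\ref{cor:const} with a number of tests that does not depend on $\epsilon$.
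\item[(b)] If $I(\mu)<\infty$, there is a $c>0$ such that, for $\epsilon,\delta\le c$, a tester needs more than $c/\epsilon$ tests to certify the reference system with probability above $1/100$. This holds for every tester that is $(\epsilon,\delta)$-sound for these modes under all switching maps whose regions are null or have volume at least $\beta$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) follows from Corollary~\ref{cor:const} and~\eqref{eq:count}. In case (b), $T$ is positive. For $R\ge1$, monotonicity of $s$ gives $T(w)^2\le m(2R)^ds(w)+\sigma^2/R^2$. Taking $R=2\sigma/T(w)$ shows that $s(w)\ge c'T(w)^{d+2}$ for a constant $c'>0$. Hence $p(w)=s(\sqrt d\,w)$ satisfies the hypothesis of Theorem~\ref{thm:lower}.
\end{proof}

In case (b), the mean may be so large that all modes are positive with probability close to one. Monte Carlo then certifies the system with $\lceil\epsilon^{-1}\ln(1/\delta)\rceil$ tests, so the order $1/\epsilon$ is exact.

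\begin{remark}[Why the hypotheses are needed]
The first inequality in~\eqref{eq:slab} holds for every covariance. It shows that a mode which is negative somewhere obstructs fast certification, even if it is not in use there. This is why Corollary~\ref{cor:const} asks for all modes to be positive on all of $S$. For a conjunction of requirements, $f=\min_jf_j$, this condition is simply $f>0$.

Next, consider the function that equals $-1$ on a slab of volume $2\epsilon$ at a uniformly random position, and $1$ elsewhere. Distinguishing it from the constant $1$ takes on the order of $1/\epsilon$ tests. This function enters the model if we drop the bound $\beta$ (use two constant modes), or stationarity (use one deterministic mode for each position), or anti-concentration (extend it periodically). None of the three conditions can therefore simply be omitted.
\end{remark}

The lower bound relies on a thin fragment of a region. If such fragments are excluded, rough Gaussian modes can also be certified quickly, and only $f$ itself needs to be positive. We call the regions \emph{thick} if $v\{y\in R_j:|y-x|\le t\}\ge\beta t^d$ for all $j$, all $x\in R_j$ and all $t\in(0,1]$.

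\begin{proposition}[Thick regions]\label{prop:thick}
Let the modes be Gaussian. Let $\hrho$ be the output of \texttt{Calibrate} for the grid pair $(1,W)$, and put $z'=\sqrt{2\ln(2mn/(\epsilon\alpha_*))}$. The rule that issues a certificate when $\min_lf(x_l)>2dz'\hrho$ is $(\epsilon,\delta)$-sound for systems with thick regions.

Suppose also that $\int|\omega|^{2a}d\mu<\infty$ for some $a\in(0,1]$, and fix $\gamma$ and $\delta$. As $\epsilon\to0$, a budget of $O(\ln^{d/a+1}(1/\epsilon))$ tests ensures that $P(\inf_Sf\ge\gamma\text{ and no certificate is issued})\le\delta$.
\end{proposition}

\begin{proof}
Every nonempty thick region has volume at least $\beta$. In each region, take a maximal set of points at mutual distances greater than $1/W$. It has at most $W^d$ elements. Except with probability $mW^d\exp(-n\beta W^{-d})\le\alpha_*$, each of these points is within $1/W$ of a sample point in its own region. Then every $x\in S$ is within $2/W$ of a sample point in its own region.

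If $|x-y|\le2/W$, then $f_j(x)-f_j(y)$ has standard deviation at most $2d\rho_{\mu_j}(1,W)$. Consider the set of $x$ such that $|f_j(x)-f_j(x_l)|>2dz'\rho_{\mu_j}(1,W)$ for some $j$ and some $x_l$ within $2/W$ of $x$. By the Gaussian tail bound, its expected volume is at most $\epsilon\alpha_*$. So its volume is at most $\epsilon$, except with probability $\alpha_*$. On these events and that of Lemma~\ref{lem:cal}(a), a certificate implies that $f>0$ outside this set. The total failure probability is at most $4\alpha_*$.

For the second statement, $\rho_\mu(1,W)=O(W^{-a})$. By Lemma~\ref{lem:cal}(b), with probability at least $1-\delta$ the threshold $2dz'\hrho$ is $O(z'W^{-a}\ln^{15}(2W))$. This tends to zero when $W$ is of order $\ln^{1/a}(1/\epsilon)$, and~\eqref{eq:count} gives the budget.
\end{proof}

\section{Examples}

In these examples the modes are Gaussian. Implied constants depend on $d$, $m$, $\beta$ and the covariances.

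\paragraph{Gaussian correlation}
Let each mode have the correlation $\prod_i\exp(-\theta_i(x_i-y_i)^2)$ used in~\cite{partx}, with its own unknown mean, variance and parameters $\theta_i$. Then $T(w)=O(e^{-w})$, so $w_k=O(2^k)$. Condition~\eqref{eq:budget} holds with $K=k_0+O(1)$ and $W=O(\ln(\sigma/(\gamma\delta)))$. By~\eqref{eq:count},
\[
N=O\Big(\ln^{d+1}\frac{\sigma}{\gamma\delta}\Big)
\]
tests suffice, for every $\epsilon$, to certify a system whose modes all exceed $\gamma$, except with probability $\delta/2$. The same bound holds whenever $T$ decays exponentially. If the correlation is not in fact of this form, Theorem~\ref{thm:sound} still applies.

\paragraph{Mat\'ern correlation}
The spectral density decays polynomially, so Theorem~\ref{thm:lower} applies for every value of the smoothness parameter. With arbitrary regions and small $\delta$, on the order of $1/\epsilon$ tests are needed even when all hyperparameters are known. With thick regions, Proposition~\ref{prop:thick} reduces this to a power of $\ln(1/\epsilon)$.

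\paragraph{The threshold}
Take $s(w)=\exp(-w/\ln^a(e^a+w))$ with $a>0$. All these modes are infinitely differentiable, and $\ln(1/T(w))$ is of order $w/\ln^aw$. By Corollary~\ref{cor:dich}, the budget does not depend on $\epsilon$ when $a\le1$. When $a>1$ and $\delta$ is small, it is of order $1/\epsilon$.

\section{Conclusion}

We have shown that black-box tests can certify a discontinuous robustness function without knowledge of its covariances or of its switching surfaces. The guarantee needs stationarity and anti-concentration of the modes, and a lower bound on the volume of their regions. For smooth modes with a divergent logarithmic integral, the number of tests does not depend on the volume to be excluded. For smooth Gaussian modes with a radially nonincreasing spectral density, this condition is also necessary for improving on Monte Carlo at small $\delta$.

The results count tests only. They assume exact evaluations, their constants are very large, and we give no efficient way to optimize over $\V$. The converse also leaves out irregular spectra, such as lacunary ones. Natural next problems are the best budget at a given simulator precision, and a version of Step 4 that runs in polynomial time.

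\end{document}
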